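\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mb}{\bar{\mu}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Exact Optimal Policies for a Malicious Expert in the Multiplicative Learning System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a forecaster that uses the multiplicative weight (MW) rule over $N$ stages to combine an honest expert of accuracy $\mu$ with a malicious expert who maximizes the forecaster's absolute loss. Etesami, Kiyavash, Leon, and Poor showed that always lying is within a factor $1+O(\sqrt{\ln N/N})$ of the best offline policy. We find an exactly optimal offline policy for every horizon, accuracy, learning parameter, and initial weight. Its gain over always lying never exceeds $\sqrt{2\mu(1-\mu)N/\pi}$, and it equals $\sqrt{2\mu(1-\mu)N/\pi}-(1-\mu)\sqrt{\ln N/(2\pi)}+C+o(1)$ for a constant $C$. The approximation ratio is therefore $1+\Theta(N^{-1/2})$, with an explicit sharp constant. We also obtain the sharp constant for any number of honest experts with different accuracies. For an online adversary facing one honest expert, we prove that a threshold policy is optimal and determine the optimal loss up to a bounded term, which closes a gap left by Bayraktar, Poor, and Zhang.
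\end{abstract}

\section{Introduction}

The multiplicative weight (MW) rule trusts each expert according to his past record \cite{littlestone,cesa}. An expert who wants to harm the system, such as a compromised sensor or a dishonest reviewer, can exploit this by giving correct advice to gain weight and then spending that weight on false advice. To assess the vulnerability of the rule, one needs to know how these two actions are best scheduled and how much damage the best schedule causes.

This problem was introduced by Truong and Kiyavash \cite{truong2013}. Truong et al.\ \cite{truong2018} showed that always lying is optimal for the logarithmic loss, and obtained threshold policies for a discounted problem with the absolute loss. The work closest to ours is that of Etesami, Kiyavash, Leon, and Poor \cite{etesami}, who studied the undiscounted absolute loss with one honest expert of accuracy $\mu$. Let $V_N^*$ be the largest expected loss that an \emph{offline} adversary can cause in $N$ stages, and let $V_N^{\rm f}$ be the loss caused by always lying. Their main theorem states that $V_N^*/V_N^{\rm f}=1+O(\sqrt{\ln N/N})$ for equal initial weights. To our knowledge, this bound has been neither improved nor matched from below. They also proposed a ``ratio policy'' as a proxy for the unknown optimal policy. For an \emph{online} adversary, Bayraktar, Poor, and Zhang \cite{bpz} bounded the asymptotic loss per stage above by $1-\mu^2$ and below by a smaller explicit quantity that exceeds $1-\mu$.

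In this paper we solve the offline problem exactly. The optimal policy follows a schedule that does not depend on the horizon, and then switches to lying at an explicit time (Theorem \ref{thm:exact}). From this solution we obtain our main result (Theorem \ref{thm:main}): for all values of the parameters,
\begin{align}\nonumber
\frac{V_N^*}{V_N^{\rm f}}\le 1+\sqrt{\frac{2\mu}{\pi(1-\mu)N}},
\end{align}
and, for fixed parameters as $N\to\infty$,
\begin{align}\label{eq:ratio}
\frac{V_N^*}{V_N^{\rm f}}=1+\sqrt{\frac{2\mu}{\pi(1-\mu)N}}-\frac1N\sqrt{\frac{\ln N}{2\pi}}+O\Big(\frac1N\Big).
\end{align}
It follows that the ratio policy of \cite{etesami} collects asymptotically a fraction $1/\sqrt2$ of the available gain. We then find the sharp constant for any number of honest experts (Theorem \ref{thm:multi}). Finally, we show that a threshold policy is optimal for the online adversary, as asked in \cite{etesami}, and that the lower bound of \cite{bpz} is tight for equal initial weights (Theorem \ref{thm:online}).

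Our proofs draw on several earlier ideas. A telescoping potential is already used in \cite{etesami}, where the errors from both lies and truths are estimated block by block. We choose a potential for which lies create no error, and the objective then separates into one term per truthful stage. Adversaries that first keep two experts level and then let one fall behind appear in the regret lower bounds of Gravin, Peres, and Sivan \cite{gravin}, and the link between loss and changes of leader is familiar from the analysis of Follow-the-Leader \cite{derooij}. We also use the standard representation of MW as a perturbed leader (see, e.g., \cite{abernethy}).

Section \ref{sec:model} describes the model and the potential identity. Section \ref{sec:offline} treats the offline adversary, including the extension to many experts, and Section \ref{sec:online} treats the online adversary. Section \ref{sec:conclusion} concludes. The estimates on binomial distributions are proved in the Appendix.

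\section{Problem Formulation}\label{sec:model}

We use the model of \cite{truong2013,etesami}, with arbitrary initial weights. At stage $k=0,\ldots,N-1$, expert $i\in\{1,2\}$ has weight $p_k^i>0$ and gives a prediction $x_k^i\in\{0,1\}$ of an outcome $y_k\in\{0,1\}$. For a fixed $\epsilon\in(0,1)$, the system predicts and updates according to
\begin{align}\label{eq:mw}
\hat y_k=\frac{\sum_i p_k^ix_k^i}{\sum_i p_k^i},\qquad p_{k+1}^i=p_k^i\,\epsilon^{|x_k^i-y_k|},
\end{align}
and it suffers the loss $|\hat y_k-y_k|$. Expert 2 is honest: he is correct with probability $\mu\in(0,1)$, independently at each stage. Expert 1 is the adversary. He knows the parameters and the outcomes, and his initial relative weight is $\rho=p_0^1/(p_0^1+p_0^2)\in(0,1)$. We write $u_k=1$ if he tells the truth at stage $k$, and $u_k=0$ if he lies.

\begin{definition}
An {\bf\textit{offline}} policy is a fixed sequence $\Psi=(u_0,\ldots,u_{N-1})\in\{0,1\}^N$. In an {\bf\textit{online}} policy, $u_k$ may depend on the history before stage $k$. The value of a policy is $V_N^\Psi=\E\sum_{k<N}|\hat y_k-y_k|$. The largest offline and online values are denoted by $V_N^*$ and $V_N^{\rm on}$. The {\bf\textit{false policy}} has $u_k=0$ for all $k$, and its value is $V_N^{\rm f}$.
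\end{definition}

Throughout, $\mb=1-\mu$, $\sigma=\sqrt{\mu\mb}$, and $z^\pm=\max\{\pm z,0\}$. The standard normal density and distribution function are $\phi$ and $\Phi$. Constants in $O(\cdot)$ may depend on the parameters of the system, but not on the horizon or the policy.

\subsection{Preliminary Results}

Let $m_k=\sum_{i<k}u_i$, and let $B_k\sim Bin(k,\mu)$ count the correct predictions of the honest expert before stage $k$. Put $S_k=B_k-m_k$. By \eqref{eq:mw}, the adversary's relative weight at stage $k$ is $w(S_k)$, where
\begin{align}\nonumber
w(s)=\frac{1}{1+a\epsilon^{-s}},\qquad a=\frac1\rho-1.
\end{align}
Given the past and $u_k$, the expected loss at stage $k$ is
\begin{align}\label{eq:stage}
(1-u_k)w(S_k)+\mb\big(1-w(S_k)\big)=\mb+(\mu-u_k)w(S_k).
\end{align}
With $\zeta=a\epsilon^{-s}$, the second difference of $w$ is
\begin{align}\label{eq:kappa}
\kappa(s):=w(s-1)-2w(s)+w(s+1)=\frac{(1-\epsilon)^2\zeta(\zeta-1)}{(1+\zeta)(1+\epsilon\zeta)(\epsilon+\zeta)}.
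\end{align}
Our potential is the convergent sum $F(s)=\sum_{i\ge s}w(i)$, $s\in\mathbb Z$.

\begin{lemma}\label{lem:potential}
For every offline or online policy $\Psi$,
\begin{align}\nonumber
V_N^\Psi=\mb N+F(0)-\E F(S_N)+\mb\sum_{k=0}^{N-1}\E\big[u_k\big(w(S_k-1)-w(S_k)\big)\big].
\end{align}
In particular, $V_N^{\rm f}=\mb N+F(0)-\E F(B_N)$ lies between $\mb N$ and $\mb N+F(0)$.
\end{lemma}
\begin{proof}
Condition on the past and on $u_k$, and let $S_k=s$. After a lie, the state moves to $s+1$ with probability $\mu$ and otherwise stays, so the expected decrease of $F$ is $\mu w(s)$. After a truth, it moves to $s-1$ with probability $\mb$ and otherwise stays, so the expected decrease is $-\mb w(s-1)$. In both cases $(\mu-u_k)w(s)$ equals the expected decrease plus $\mb u_k(w(s-1)-w(s))$. Now sum \eqref{eq:stage} over $k$.
\end{proof}

The map $j\mapsto w(-j)$ increases from $0$ to $1$. It is the distribution function of an integer-valued random variable $\Lambda$ with exponentially decaying tails, which we take to be independent of the honest expert. Define
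\begin{align}\nonumber
W_k(j)=\E\,w(B_k-j)=\PP(B_k+\Lambda\le j),\qquad D_k(j)=W_k(j)-W_k(j-1)=\PP(B_k+\Lambda=j)>0.
\end{align}
Thus $W_k(j)$ is the expected relative weight at stage $k$ of an offline adversary who has told the truth $j$ times. Conditioning on one prediction of the honest expert gives
\begin{align}\label{eq:rec}
W_{k+1}(j)=W_k(j)-\mu D_k(j),\qquad D_{k+1}(j)=\mb D_k(j)+\mu D_k(j-1).
\end{align}

\section{Exact Offline Policy for the Absolute Loss Function}\label{sec:offline}

We begin with two lemmas. The first shows that the contribution of the $j$th truth does not depend on when the other truths are told. The second lets us maximize that contribution.

\begin{lemma}\label{lem:separate}
If an offline policy $\Psi$ tells the truth exactly at the stages $t_1<\cdots<t_M$, then
\begin{align}\label{eq:separate}
V_N^\Psi-V_N^{\rm f}=\sum_{j=1}^M\big[\mb D_{t_j}(j)-W_N(j)\big].
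\end{align}
\end{lemma}
\begin{proof}
At $k=t_j$ we have $S_k=B_k-j+1$, so $\E[w(S_k-1)-w(S_k)]=D_k(j)$. Also, $F(B_N-M)-F(B_N)=\sum_{j=1}^Mw(B_N-j)$. Substitute these into Lemma \ref{lem:potential}.
\end{proof}

The next lemma is a simple instance of the preservation of unimodality under convolution \cite{keilson}.

\begin{lemma}\label{lem:mode}
For each $k$ there is an integer $c_k$ such that $D_k(j)-D_k(j-1)$ is positive for $j<c_k$, nonnegative for $j=c_k$, and negative for $j>c_k$. Moreover, $c_0=1+\lfloor\log_{1/\epsilon}a\rfloor$ and $c_{k+1}-c_k\in\{0,1\}$.
\end{lemma}
\begin{proof}
Put $\Delta_k(j)=D_k(j)-D_k(j-1)$. By \eqref{eq:kappa}, $\Delta_0(j)=\kappa(1-j)$ has the sign of $a\epsilon^{j-1}-1$, which settles $k=0$. Suppose the sign pattern holds for $k$. By \eqref{eq:rec}, $\Delta_{k+1}(j)=\mb\Delta_k(j)+\mu\Delta_k(j-1)$, which is positive for $j\le c_k$ and negative for $j\ge c_k+2$. Take $c_{k+1}=c_k+1$ if $\Delta_{k+1}(c_k+1)\ge0$, and $c_{k+1}=c_k$ otherwise.
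\end{proof}

Hence $c_k$ is the largest mode of $B_k+\Lambda$. By Lemma \ref{lem:local} (Appendix A), $c_k=\mu k+O(1)$, so the times in the following definition are finite.

\begin{definition}\label{def:mode}
For $j\ge1$, let
\begin{align}\nonumber
\tau_j=\min\{k\ge j-1:\ c_k\ge j\},\qquad d_j=D_{\tau_j}(j),\qquad \gamma_j=\mb d_j-W_N(j).
\end{align}
Let $M^*$ be the smallest maximizer of $\sum_{j=1}^M\gamma_j$ over $0\le M\le N$. The {\bf\textit{mode policy}} tells the truth at the stages $\tau_1,\ldots,\tau_{M^*}$ and lies at all other stages.
\end{definition}

\begin{theorem}\label{thm:exact}
For all $N\ge1$ and $\mu,\epsilon,\rho\in(0,1)$, the mode policy is well defined and is an optimal offline policy, and $V_N^*=V_N^{\rm f}+\sum_{j=1}^{M^*}\gamma_j$. If $\rho\ge\frac12$, then $\gamma_j$ is strictly decreasing in $j$, so that $M^*$ is the number of positive $\gamma_j$ and
\begin{align}\nonumber
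V_N^*=V_N^{\rm f}+\sum_{j\ge1}\big(\mb d_j-W_N(j)\big)^+.
\end{align}
\end{theorem}
\begin{proof}
By \eqref{eq:rec}, $D_{k+1}(j)-D_k(j)=-\mu(D_k(j)-D_k(j-1))$. This is positive when $c_k<j$ and nonpositive when $c_k\ge j$. Since $c_k$ is nondecreasing, $d_j=\max_{k\ge j-1}D_k(j)$. Every policy has $t_j\ge j-1$, so Lemma \ref{lem:separate} gives
\begin{align}\label{eq:upper}
V_N^\Psi-V_N^{\rm f}\le\sum_{j=1}^M\gamma_j\le\sum_{j=1}^{M^*}\gamma_j.
\end{align}

We next check that the times $\tau_1,\ldots,\tau_{M^*}$ are increasing and lie within the horizon. The stage $k=\tau_{j+1}-1$ satisfies $k\ge j-1$ and $c_k\ge c_{k+1}-1\ge j$. Hence $\tau_j<\tau_{j+1}$. If $\tau_j\ge N$, then $d_j\le W_{\tau_j}(j)\le W_N(j)$ by \eqref{eq:rec}, and so $\gamma_j<0$. When $M^*\ge1$, its minimality gives $\gamma_{M^*}>0$, and therefore $\tau_{M^*}\le N-1$. Thus the mode policy is feasible, and by Lemma \ref{lem:separate} it attains equality in \eqref{eq:upper}.

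Finally, let $\rho\ge\frac12$. Then $c_0\le1$, so $c_{j-1}\le j$. As $c_k$ grows by at most one per stage, $c_{\tau_j}=j$, that is, $d_j=\max_iD_{\tau_j}(i)$. By \eqref{eq:rec}, $\max_iD_k(i)$ is nonincreasing in $k$. So $d_j$ is nonincreasing in $j$, while $W_N(j)$ is strictly increasing.
\end{proof}

\begin{remark}
Equivalently, the mode policy tells the truth at stage $k$ if and only if $m_k<\min\{c_k,M^*\}$. It can be computed from \eqref{eq:rec} with $O(N^2)$ arithmetic operations. For $\mu=\rho=\frac12$, the distribution $D_k$ is symmetric about $(k+1)/2$, so $c_k=\lfloor k/2\rfloor+1$ and $\tau_j=2j-2$. In this case, for every $\epsilon$ and $N$, it is optimal to repeat the pair (truth, lie) $M^*$ times and to lie afterwards.
\end{remark}

We can now determine how far the false policy is from optimal.

\begin{theorem}\label{thm:main}
Let $\mu,\epsilon,\rho\in(0,1)$.
\begin{itemize}
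\item[(i)] For every $N\ge1$,
\begin{align}\nonumber
V_N^*-V_N^{\rm f}\le\sqrt{\frac{2\mu(1-\mu)N}{\pi}},\qquad\text{and hence}\qquad\frac{V_N^*}{V_N^{\rm f}}\le1+\sqrt{\frac{2\mu}{\pi(1-\mu)N}}.
\end{align}
\item[(ii)] The limit $C=\lim_{M\to\infty}\big(\mb\sum_{j=1}^Md_j-\sqrt{2\mb M/\pi}\big)$ exists, and as $N\to\infty$,
\begin{align}\nonumber
V_N^*-V_N^{\rm f}=\sqrt{\frac{2\mu(1-\mu)N}{\pi}}-(1-\mu)\sqrt{\frac{\ln N}{2\pi}}+C+O\Big(\frac{\ln\ln N}{\sqrt{\ln N}}\Big).
\end{align}
In particular, \eqref{eq:ratio} holds. The final run of lies in the mode policy has length $(1+o(1))\sqrt{(\mb/\mu)N\ln N}$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Consider an offline policy with $M\ge1$ truths. By \eqref{eq:rec},
\begin{align}\nonumber
W_{k+1}(m_{k+1})-W_k(m_k)=(u_k-\mu)D_k(m_{k+1}).
\end{align}
Summing over $k$ gives $\sum_{j=1}^MD_{t_j}(j)=W_N(M)-\rho+\mu\sum_{k<N}D_k(m_{k+1})$. Substitute this into \eqref{eq:separate} and use $\mb W_N(M)\le\sum_{j=1}^MW_N(j)$. We get
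\begin{align}\nonumber
V_N^\Psi-V_N^{\rm f}\le\sigma^2\sum_{k=0}^{N-1}D_k(m_{k+1})\le\sigma^2\sum_{k=0}^{N-1}\max_i\PP(B_k=i)\le\sigma\sqrt{\frac{2N}\pi}.
\end{align}
The second inequality holds because $\Lambda$ is independent of $B_k$, and the third is Lemma \ref{lem:fourier} (Appendix A). The bound on the ratio follows from $V_N^{\rm f}\ge\mb N$.

(ii) Since $c_k=\mu k+O(1)$ and $\mu<1$, we have $\tau_j=j/\mu+O(1)$. Lemma \ref{lem:local} then gives $d_j=(2\pi\mb j)^{-1/2}+O(j^{-3/2})$. Hence $C$ exists and
\begin{align}\label{eq:sumd}
\mb\sum_{j=1}^Md_j=\sqrt{\frac{2\mb M}\pi}+C+O(M^{-1/2}).
\end{align}
Put $L=\sqrt{\ln N}$ and
\begin{align}\label{eq:jpm}
j_-=\big\lfloor\mu N-L\sigma\sqrt N\big\rfloor,\qquad j_+=\Big\lceil\mu N-\Big(L-\frac{2\ln L}{L}\Big)\sigma\sqrt N\Big\rceil.
\end{align}
Lemma \ref{lem:tail} (Appendix A) states that
\begin{align}\label{eq:tails}
\sqrt N\,W_N(j_-)\to0,\qquad\sqrt N\,W_N(j_+)\to\infty,\qquad\sum_{j=1}^{j_-}W_N(j)=O(L^{-2}).
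\end{align}
The numbers $d_j\sqrt j$ lie between two positive constants, and $W_N$ is increasing. So for large $N$ we have $\gamma_j>0$ for all $1\le j\le j_-$, and $\gamma_j<0$ for all $j\ge j_+$. Therefore $j_-\le M^*<j_+$, and Theorem \ref{thm:exact} yields
\begin{align}\nonumber
\mb\sum_{j=1}^{j_-}d_j-O(L^{-2})\le V_N^*-V_N^{\rm f}\le\mb\sum_{j=1}^{j_+}d_j.
\end{align}
Expanding the square root, we find
\begin{align}\nonumber
\sqrt{\frac{2\mb j_\pm}\pi}=\sigma\sqrt{\frac{2N}\pi}-\frac{\mb L}{\sqrt{2\pi}}+O\Big(\frac{\ln L}L\Big).
\end{align}
Together with \eqref{eq:sumd}, this proves the expansion. Dividing by $V_N^{\rm f}=\mb N+O(1)$ gives \eqref{eq:ratio}. The final run has length $N-1-\tau_{M^*}=N-M^*/\mu+O(1)=(1+o(1))L\sigma\sqrt N/\mu$.
\end{proof}

\subsection{Simple Policies within a Constant of Optimality}

The two growing terms in Theorem \ref{thm:main}(ii) involve neither $\epsilon$ nor $\rho$. The adversary can collect both without knowing these parameters. We compare such a policy with the \emph{ratio policy} of \cite{etesami}. For rational $\mu$, that policy repeats a fixed block containing a fraction $\mu$ of truths during the first half of the horizon, and lies during the second half.

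\begin{proposition}
The policy that tells the truth exactly at the stages $\lfloor(j-1)/\mu\rfloor$, for $1\le j\le\mu N-\sigma\sqrt{N\ln N}$, has value $V_N^*-O(1)$. The ratio policy has value $V_N^{\rm f}+\sigma\sqrt{N/\pi}+O(1)$.
\end{proposition}
\begin{proof}
For large $N$, both policies have $t_j=j/\mu+O(1)$ and $M\le j_-$. By \eqref{eq:separate}, \eqref{eq:tails}, and Lemma \ref{lem:local}, each has value $V_N^{\rm f}+\sqrt{2\mb M/\pi}+O(1)$. The first has $M=j_-$, and the second has $M=\mu N/2+O(1)$.
\end{proof}

\subsection{An Extension to Many Honest Experts}\label{sec:multi}

Suppose now that \eqref{eq:mw} is applied to $K\ge2$ experts with arbitrary positive initial weights. Expert 1 is an offline adversary. Experts $2,\ldots,K$ are honest and mutually independent, with accuracies $\mu_i\in(0,1)$. Let $\mu=\max_i\mu_i$, and let $r$ be the number of honest experts with accuracy $\mu$. Define
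\begin{align}\nonumber
h_r(x)=r\phi(x)\Phi(x)^{r-1}-\binom r2\int_{-\infty}^x\phi(t)^2\Phi(t)^{r-2}\,dt,
\end{align}
where the second term is absent for $r=1$. Then $h_r'(x)=r\phi(x)\Phi(x)^{r-1}\big[\frac{(r-1)\phi(x)}{2\Phi(x)}-x\big]$. Since $\phi/\Phi$ is decreasing and $h_r(-\infty)=0$, the function $h_r$ has a positive maximum, attained at the unique root $x_r$ of
\begin{align}\label{eq:root}
2x\,\Phi(x)=(r-1)\phi(x).
\end{align}

\begin{theorem}\label{thm:multi}
Let $\alpha_r=2h_r(x_r)$. In the system with $K$ experts,
\begin{align}\nonumber
V_N^{\rm f}=(1-\mu)N+O(1),\qquad V_N^*=(1-\mu)N+\alpha_r\sqrt{\mu(1-\mu)N}+O(\ln N).
\end{align}
\end{theorem}
\begin{proof}
Let experts $2,\ldots,r+1$ have accuracy $\mu$, and let $B_k^i$ count the correct predictions of expert $i$ before stage $k$.

\emph{Step 1: removing the less accurate experts.} If $\mu_i<\mu$, then under any policy the relative weight of expert $i$ is at most $\min\{1,(p_0^i/p_0^2)\epsilon^{B_k^2-B_k^i}\}$. By Hoeffding's inequality, the expectation of this bound decays exponentially in $k$. Deleting a set of experts changes $\hat y_k$ by at most their total relative weight. Deleting all the less accurate experts therefore changes the value of every offline policy by $O(1)$, and we may assume $K=r+1$. As in \eqref{eq:stage}, the expected loss at stage $k$ is then $\mb+(\mu-u_k)W_k(m_k)$, where we now set
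\begin{align}\nonumber
W_k(m)=\E\bigg[\frac{p_0^1\epsilon^{-m}}{p_0^1\epsilon^{-m}+\sum_{i\ge2}p_0^i\epsilon^{-B_k^i}}\bigg].
\end{align}
Since $W_k(0)\le(p_0^1/p_0^2)(\mb+\mu\epsilon)^k$, we get $V_N^{\rm f}=\mb N+O(1)$.

\emph{Step 2: a potential identity.} Let $\mathcal E_1,\ldots,\mathcal E_K$ be exponential variables with rates $p_0^1,\ldots,p_0^K$, independent of each other and of the experts. For $i\ge2$, the variable $\Lambda_i=\lceil\log_{1/\epsilon}(\mathcal E_1/\mathcal E_i)\rceil$ has exponentially decaying tails. Put
\begin{align}\nonumber
Z_k=\max_{i\ge2}\,(B_k^i+\Lambda_i),
\end{align}
and let $T_k$ be the number of indices attaining this maximum. The event $\{Z_k\le m\}$ says that $\mathcal E_1\epsilon^m\le\mathcal E_i\epsilon^{B_k^i}$ for all $i\ge2$. Among independent exponential variables, each is the smallest with probability proportional to its rate. Hence $W_k(m)=\PP(Z_k\le m)$. Define
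\begin{align}\nonumber
D_k(m)&=\PP(Z_k=m),&R_k(m)&=\E\big[(\mb-\mb^{T_k})\one\{Z_k\le m\}\big],\\ \nonumber
G_k(m)&=\sum_{j\le m}W_k(j)=\E(m+1-Z_k)^+,&P_k(m)&=\mu G_k(m)+\mb G_k(m-1).
\end{align}
Given the past and the $\Lambda_i$, we have $Z_{k+1}=Z_k+1$ with probability $1-\mb^{T_k}$, and $Z_{k+1}=Z_k$ otherwise. Thus $G_k(m)-G_{k+1}(m)=\mu W_k(m)+R_k(m)$.

For $u\in\{0,1\}$ and $m'=m+u$, let
\begin{align}\nonumber
A=\mu W_k(m')+\mb W_k(m'-1)=W_k(m)+(u-\mb)D_k(m').
\end{align}
Then
\begin{align}\nonumber
P_k(m')-P_k(m)=uA,\qquad P_k(m')-P_{k+1}(m')=\mu A+\mu R_k(m')+\mb R_k(m'-1).
\end{align}
Subtract these, and note that $(\mu-u)(u-\mb)=-\sigma^2$ for both values of $u$. This gives $(\mu-u)W_k(m)=P_k(m)-P_{k+1}(m')+H_k(m')$, where
\begin{align}\nonumber
H_k(m)=\sigma^2D_k(m)-\mu R_k(m)-\mb R_k(m-1).
\end{align}
Consequently, for every offline policy,
\begin{align}\label{eq:multi-id}
V_N^\Psi=\mb N+P_0(0)-P_N(m_N)+\sum_{k=0}^{N-1}H_k(m_{k+1}).
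\end{align}

\emph{Step 3: the upper bound.} By Lemma \ref{lem:ties} (Appendix A), uniformly in $m\in\mathbb Z$ and $k\ge1$,
\begin{align}\label{eq:H}
H_k(m)=\frac\sigma{\sqrt k}\,h_r\Big(\frac{m-\mu k}{\sigma\sqrt k}\Big)+O\Big(\frac1k\Big).
\end{align}
Since $P_N\ge0$ and $h_r\le\alpha_r/2$, identity \eqref{eq:multi-id} gives $V_N^*\le\mb N+\alpha_r\sigma\sqrt N+O(\ln N)$.

\emph{Step 4: the lower bound.} Let $N$ be large and $N'=N-\lceil2\mu^{-1}\sqrt{N\ln N}\rceil$. Tell the truth at stage $k$ if and only if $k<N'$ and $m_k<f(k):=\mu k+x_r\sigma\sqrt k$. Beyond some fixed stage the increments of $f$ lie in $[0,1]$, and from then on $|m_{k+1}-f(k+1)|\le\max\{1,|m_k-f(k)|\}$ for $k<N'$. So $m_k=f(k)+O(1)$ for $k\le N'$.

The function $h_r$ is bounded and Lipschitz. By \eqref{eq:H}, the terms of \eqref{eq:multi-id} with $k<N'$ sum to $\alpha_r\sigma\sqrt{N'}+O(\ln N)=\alpha_r\sigma\sqrt N+O(\ln N)$, and those with $k\ge N'$ sum to $O(\sqrt{\ln N})$. Finally, $m_N\le\mu N-\sqrt{N\ln N}$, so Hoeffding's inequality gives $\PP(B_N^2<m_N)\le N^{-2}$. Hence
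\begin{align}\nonumber
P_N(m_N)\le G_N(m_N)\le N\,\PP(B_N^2<m_N)+1+\E|\Lambda_2|=O(1),
\end{align}
and \eqref{eq:multi-id} gives the matching lower bound.
\end{proof}

\begin{remark}
We have $\alpha_1=\sqrt{2/\pi}\approx0.80$, in agreement with Theorem \ref{thm:main}, and $\alpha_2\approx0.57$. A second equally accurate honest expert thus reduces the adversary's gain. A large number of them increases it, because $\alpha_r\sim e^{-2}\sqrt{2\ln r}$ as $r\to\infty$. To see this, let $X$ be the maximum of $r$ independent standard normal variables. Integration by parts gives $\alpha_r=r\phi(x_r)\Phi(x_r)^{r-1}-\E[X\one\{X\le x_r\}]$. By \eqref{eq:root}, $x_r\to\infty$ and $r\phi(x_r)\sim2x_r$, so $x_r\sim\sqrt{2\ln r}$ and $\Phi(x_r)^r\to e^{-2}$. Since $X/\sqrt{2\ln r}\to1$ in mean, the two terms are asymptotic to $2e^{-2}\sqrt{2\ln r}$ and $e^{-2}\sqrt{2\ln r}$.
\end{remark}

\section{Exact Online Policy for the Absolute Loss Function}\label{sec:online}

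We return to two experts. For $\rho=\frac12$, the bounds of \cite{bpz} read
\begin{align}\nonumber
1-\mu+\mu(1-\mu)\frac{1-\epsilon}{2(1+\epsilon)}\le\liminf_{N\to\infty}\frac{V_N^{\rm on}}N\le\limsup_{N\to\infty}\frac{V_N^{\rm on}}N\le1-\mu^2.
\end{align}
The lower bound comes from a policy that moves between two adjacent weights. We show that this policy is exactly optimal until a bounded number of stages remain. Let $s_0$ be the smallest integer with $w(s_0)<\frac12$.

\begin{theorem}\label{thm:online}
There are thresholds $\theta_0\ge\theta_1\ge\cdots$ in $\{s_0,s_0+1,\ldots\}\cup\{\infty\}$, independent of $N$, such that the following online policy is optimal: when $n+1$ stages remain, tell the truth if and only if $S_k\ge\theta_n$. For all sufficiently large $n$ we have $\theta_n=s_0$, so the adversary tells the truth exactly when his relative weight is below $\frac12$. Moreover,
\begin{align}\nonumber
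V_N^{\rm on}=\Big(1-\mu+\mu(1-\mu)\big[w(s_0-1)-w(s_0)\big]\Big)N+O(1).
\end{align}
For $\rho=\frac12$, the term in square brackets equals $\frac{1-\epsilon}{2(1+\epsilon)}$.
\end{theorem}
\begin{proof}
Let $\mb n+U_n(s)$ be the optimal loss over $n$ stages starting from state $s$. By \eqref{eq:stage}, the dynamic program of \cite{etesami,bpz} takes the form $U_0=0$ and $U_{n+1}=\max\{U_n^{\rm f},U_n^{\rm t}\}$, where
\begin{align}\nonumber
U_n^{\rm f}(s)=\mu w(s)+\mu U_n(s+1)+\mb U_n(s),\qquad U_n^{\rm t}(s)=-\mb w(s)+\mu U_n(s)+\mb U_n(s-1).
\end{align}
The advantage of telling the truth is
\begin{align}\nonumber
e_n(s):=U_n^{\rm t}(s)-U_n^{\rm f}(s)=-w(s)+\mu[U_n(s)-U_n(s+1)]+\mb[U_n(s-1)-U_n(s)].
\end{align}
From $U_{n+1}(s)=U_n^{\rm f}(s)+e_n^+(s)$ and $U_{n+1}(s+1)=U_n^{\rm t}(s+1)+e_n^-(s+1)$ we obtain
\begin{align}\nonumber
U_{n+1}(s)-U_{n+1}(s+1)=\mu w(s)+\mb w(s+1)+e_n^+(s)-e_n^-(s+1).
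\end{align}
Therefore $e_0=-w$ and
\begin{align}\label{eq:e}
e_{n+1}(s)=\sigma^2\kappa(s)+\mu e_n^+(s)+\mb e_n^+(s-1)-\mu e_n^-(s+1)-\mb e_n^-(s).
\end{align}

By \eqref{eq:kappa}, $\kappa(s)\le0$ for $s<s_0$. Induction in \eqref{eq:e} then shows that $e_n(s)\le0$ for all $n$ and all $s<s_0$.

On $I=\{s\ge s_0\}$ we have $\zeta>1$ and $\kappa>0$. Two further properties hold on $I$. First, $\kappa/w=(1-\epsilon)^2\frac{\zeta}{1+\epsilon\zeta}\cdot\frac{\zeta-1}{\epsilon+\zeta}$ is increasing. Second, $\kappa(s+1)/\kappa(s)$ is nonincreasing, because the factors in the numerator of \eqref{eq:kappa} are log-concave in $s$ and those in the denominator are log-convex.

We claim that $q_n:=e_n^-/\kappa$ is nonincreasing on $I$. For $n=0$ this is the first property. Assume it for some $n$. Then
\begin{align}\label{eq:eminus}
e_{n+1}^-(s)=\big(\mu e_n^-(s+1)+\mb e_n^-(s)-\sigma^2\kappa(s)\big)^+,\qquad s\in I.
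\end{align}
Indeed, if $q_n(s)=0$, then $q_n(s+1)=0$, and both sides vanish by \eqref{eq:e}. If $q_n(s)>0$, then $e_n(s)<0$, and also $e_n(s-1)\le0$, because either $s-1<s_0$ or $q_n(s-1)\ge q_n(s)$. The positive parts in \eqref{eq:e} then vanish, which gives \eqref{eq:eminus}. Dividing by $\kappa(s)$,
\begin{align}\nonumber
q_{n+1}(s)=\Big(\mu q_n(s+1)\frac{\kappa(s+1)}{\kappa(s)}+\mb q_n(s)-\sigma^2\Big)^+.
\end{align}
This is nonincreasing by the second property, so the claim holds.

Let $\theta_n=\min\{s\in I:q_n(s)=0\}$, with $\min\emptyset=\infty$. Then $e_n(s)\ge0$ for $s\ge\theta_n$ and $e_n(s)\le0$ for $s<\theta_n$, so the threshold policy is optimal. Equation \eqref{eq:eminus} gives $\theta_{n+1}\le\theta_n$. By induction, it also gives $e_n^-(s)\le\E\,w(s+B_n)$ on $I$, and this bound tends to zero as $n\to\infty$. Since $\kappa(s_0)>0$, one more use of \eqref{eq:eminus} shows that $\theta_n=s_0$ for all $n\ge n_0$, for some $n_0$.

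The stationary policy with threshold $s_0$ agrees with the optimal policy except in the last $n_0$ stages, so its value is $V_N^{\rm on}-O(1)$. Under this policy, $S_k$ moves monotonically to $\{s_0-1,s_0\}$, arrives in finite expected time, and stays there. Thus $S_N$ is bounded and $\E m_N=\mu N-\E S_N=\mu N+O(1)$. The expected number of truths told at states other than $s_0$ is $O(1)$. Lemma \ref{lem:potential} now gives the stated value. For $\rho=\frac12$ we have $s_0=1$ and $w(0)-w(1)=\frac12-\frac{\epsilon}{1+\epsilon}$.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:conclusion}

We determined optimal offline and online policies for a malicious expert facing one honest expert under the MW rule. Relative to always lying, the best offline schedule gains $(1+o(1))\sqrt{2\mu(1-\mu)N/\pi}$ for every fixed $\epsilon$. The best online policy gains an amount linear in $N$, at a rate that depends on $\epsilon$. With several honest experts, the leading term of the offline gain depends only on the best accuracy and on the number of experts who attain it.

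For several honest experts, our offline result has an additive error of $O(\ln N)$, and the exact optimal policies remain unknown in both settings. It would also be useful to understand coalitions of malicious experts, who can pass weight to one another, and honest experts whose errors are correlated.

\appendices

\section{Auxiliary Lemmas}

We use three classical facts about $B_k\sim Bin(k,\mu)$ with $\mu$ fixed. Write $\xi_j=(j-\mu k)/(\sigma\sqrt k)$. The Berry--Esseen theorem and the local Edgeworth expansion \cite[Chs. V and VII]{petrov} state that, uniformly in $j\in\mathbb Z$ and $k\ge1$,
\begin{align}
\PP(B_k\le j)&=\Phi(\xi_j)+O(k^{-1/2}),\label{eq:be}\\
\sigma\sqrt k\,\PP(B_k=j)&=\phi(\xi_j)+k^{-1/2}\psi(\xi_j)+O(k^{-1}),\label{eq:edge}
\end{align}
where $\psi(x)=\frac{1-2\mu}{6\sigma}(x^3-3x)\phi(x)$. The moderate deviation theorem \cite[Sec. VII.6]{feller} states that, whenever $z=z(N)\to\infty$ with $z=o(N^{1/6})$,
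\begin{align}\label{eq:md}
\PP\big(B_N\le\mu N-z\sigma\sqrt N\big)\sim\Phi(-z)\sim\phi(z)/z.
\end{align}

\begin{lemma}\label{lem:fourier}
For all $N\ge1$ and $\mu\in(0,1)$, we have $\sigma^2\sum_{k=0}^{N-1}\max_i\PP(B_k=i)\le\sigma\sqrt{2N/\pi}$.
\end{lemma}
\begin{proof}
Let $v=v(t)=|\mb+\mu e^{\mathrm it}|$, so that $v^2=1-4\sigma^2\sin^2(t/2)$ and $v$ decreases on $[0,\pi]$. Fourier inversion gives $\max_i\PP(B_k=i)\le\frac1\pi\int_0^\pi v^k\,dt$. With $Q(v)=(1-v^N)(1+v)$, the left-hand side of the lemma is therefore at most
\begin{align}\nonumber
\frac1\pi\int_0^\pi\frac{Q(v)}{4\sin^2(t/2)}\,dt=\frac1{2\pi}\int_0^\pi\cot(t/2)\,\big(-Q'(v)\big)\big(-v'(t)\big)\,dt.
\end{align}
Here we integrated by parts. The boundary terms vanish because $Q(v(t))=O(t^2)$ at $0$ and $\cot(\pi/2)=0$. Now $-Q'(v)=Nv^{N-1}+Nv^N-(1-v^N)\le2Nv^{N-1}$. Since $4\sigma^2\le1$, we also have $\cos(t/2)\le v$, and hence $\cot(t/2)\le2\sigma v/\sqrt{1-v^2}$. So the last expression is at most
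\begin{align}\nonumber
\frac{2\sigma N}\pi\int_0^1\frac{v^N\,dv}{\sqrt{1-v^2}}=\frac{2\sigma N}\pi\int_0^{\pi/2}\cos^Nt\,dt\le\frac{2\sigma N}\pi\int_0^\infty e^{-Nt^2/2}\,dt=\sigma\sqrt{\frac{2N}\pi}.
\end{align}
\end{proof}

\begin{lemma}\label{lem:local}
In the two-expert system, $c_k=\mu k+O(1)$. Moreover, if $t_j=j/\mu+O(1)$ are nonnegative integers, then $D_{t_j}(j)=(2\pi\mb j)^{-1/2}+O(j^{-3/2})$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:edge} at $j-\Lambda$ and average over $\Lambda$. Since $\E\Lambda^2<\infty$ and $\phi''$ and $\psi'$ are bounded, Taylor's formula gives, uniformly in $j$,
\begin{align}\nonumber
\sigma\sqrt k\,D_k(j)=\phi(\xi_j)+k^{-1/2}\psi_1(\xi_j)+O(k^{-1}),\qquad\psi_1=\psi-\frac{\E\Lambda}\sigma\phi'.
\end{align}
Note that $\psi_1(x)=O(\min\{|x|,1\})$. If $j=\mu k+O(1)$, the right-hand side is $\phi(0)+O(1/k)$. Taking $k=t_j$, for which $\sigma^2k=\mb j+O(1)$, proves the second claim.

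For the first claim, put $x=\xi_{c_k}$. The inequality $D_k(c_k)\ge D_k(\lfloor\mu k\rfloor)$ gives
\begin{align}\nonumber
\phi(0)-\phi(x)=O\big(k^{-1/2}\min\{|x|,1\}+k^{-1}\big).
\end{align}
This forces $x\to0$, and then $x^2=O(|x|k^{-1/2}+k^{-1})$. Hence $x=O(k^{-1/2})$, which means $c_k=\mu k+O(1)$.
\end{proof}

\begin{lemma}\label{lem:tail}
In the two-expert system, the integers $j_\pm$ defined in \eqref{eq:jpm} satisfy \eqref{eq:tails}.
\end{lemma}
\begin{proof}
Let $z_j=(\mu N-j)/(\sigma\sqrt N)$. We have $\PP(|\Lambda|>\ln^2N)=O(N^{-5})$. For $L/2\le z\le3L$, the quantity $\phi(z)/z$ is of larger order than $N^{-5}$, and a shift of $z$ by $O(N^{-1/2}\ln^2N)$ changes it by a factor $1+o(1)$. Since \eqref{eq:md} holds along every admissible sequence, it follows that
\begin{align}\nonumber
W_N(j)=(1+o(1))\,\phi(z_j)/z_j\qquad\text{uniformly for }L/2\le z_j\le3L.
\end{align}
As $\phi(L)=(2\pi N)^{-1/2}$, we get $\sqrt{2\pi N}\,W_N(j_-)\sim1/L$ and $\sqrt{2\pi N}\,W_N(j_+)\sim L$. These are the first two claims.

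For the third, monotonicity of $W_N$ shows that each term with $z_j>2L$ is $O(N^{-2})$, so these terms sum to $O(1/N)$. For $L\le z_j\le2L$, use $\phi(z_j)/z_j\le L^{-1}\phi(L)e^{-L(z_j-L)}$. The $z_j$ have spacing $1/(\sigma\sqrt N)$, so the resulting geometric series is $O\big(L^{-1}\phi(L)\cdot\sqrt N/L\big)=O(L^{-2})$.
\end{proof}

\begin{lemma}\label{lem:ties}
In the notation of the proof of Theorem \ref{thm:multi}, estimate \eqref{eq:H} holds uniformly in $m\in\mathbb Z$ and $k\ge1$.
\end{lemma}
\begin{proof}
Let $\PP'$ and $\E'$ denote probability and expectation given all the $\Lambda_i$, and put $\ell=1+\sum_i|\Lambda_i|$. Under $\PP'$, the variables $Y_i=B_k^i+\Lambda_i$ are independent. By \eqref{eq:be} and \eqref{eq:edge}, with constants that do not depend on $j$ or on the $\Lambda_i$,
\begin{align}\label{eq:Y}
\PP'(Y_i=j)=O\Big(\frac1{\sqrt k}\Big),\quad\PP'(Y_i=j)=\frac{\phi(\xi_j)}{\sigma\sqrt k}+O\Big(\frac\ell k\Big),\quad\PP'(Y_i<j)=\Phi(\xi_j)+O\Big(\frac\ell{\sqrt k}\Big).
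\end{align}
The first estimate and a union bound show that $\PP'(T_k\ge3)$ and $\PP'(Z_k=m,\,T_k\ge2)$ are $O(1/k)$. Hence
\begin{align}\label{eq:top}
\PP'(Z_k=m)=\sum_i\PP'(Y_i=m)\prod_{l\ne i}\PP'(Y_l<m)+O\Big(\frac1k\Big)=\frac{r\phi(\xi_m)\Phi(\xi_m)^{r-1}}{\sigma\sqrt k}+O\Big(\frac\ell k\Big).
\end{align}
If $r=1$, then $R_k=0$, and averaging \eqref{eq:top} finishes the proof.

For $r\ge2$, let $g(t)=\phi(t)\Phi(t)^{r-2}\one\{t\le\xi_m\}$. By \eqref{eq:Y},
\begin{align}\nonumber
\PP'(Z_k\le m,\,T_k=2)&=\sum_{i<i'}\sum_{j\le m}\PP'(Y_i=j)\,\PP'(Y_{i'}=j)\prod_{l\ne i,i'}\PP'(Y_l<j)\\ \nonumber
&=\frac1{\sigma\sqrt k}\sum_{i<i'}\E'g(\xi_{Y_i})+O\Big(\frac\ell k\Big).
\end{align}
The total variation of $g$ is bounded uniformly in $m$ and $k$, and the distribution function of $\xi_{Y_i}$ is uniformly within $O(\ell/\sqrt k)$ of $\Phi$. Integration by parts thus gives $\E'g(\xi_{Y_i})=\int g\phi+O(\ell/\sqrt k)$. The factor $\mb-\mb^{T_k}$ equals $0$ when $T_k=1$ and $\sigma^2$ when $T_k=2$. Since $\E\ell<\infty$, averaging over the $\Lambda_i$ yields
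\begin{align}\nonumber
R_k(m)=\frac\sigma{\sqrt k}\binom r2\int_{-\infty}^{\xi_m}\phi(t)^2\Phi(t)^{r-2}\,dt+O\Big(\frac1k\Big).
\end{align}
In particular, $R_k(m-1)=R_k(m)+O(1/k)$. Combining this with the average of \eqref{eq:top} proves \eqref{eq:H}.
\end{proof}

\end{document}
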